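# Semiconcavity of Tracking Functionals and a Generalized SQP-Method for the Optimal Control of Flows with Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shock interactions make the reduced objective of a flow control problem nondifferentiable. We prove that it nevertheless has a one-sided bound on its second derivatives if the flux is convex and the cost integrand is regular and convex in the state. The result covers scalar conservation laws in one dimension and gradients of solutions of convex Hamilton–Jacobi equations in every dimension. For semiconcave initial potentials and sufficiently regular controls, the bound is uniform in the viscosity and requires no assumption on the shock structure. In the inviscid one-dimensional case with uniformly convex flux and no source, it also holds for initial controls in $L^2$. Consequently, a generalized SQP-method with inexact solvers comes within $O(\varepsilon)$ of an $O(\varepsilon)$-stationary point, in Clarke's sense, after $O(\varepsilon^{-2})$ iterations.

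## 1 Introduction

This paper deals with optimal control problems

$$\min_{u}\ J(u):=\Psi(u)+\frac{\alpha}{2}\|u\|^2,\qquad \Psi(u):=\int_{\mathbb R^d}\psi(x,y(T,x),u)\,w(x)\,dx, \tag{1}$$

whose state develops shocks. The control $u$ belongs to a separable Hilbert space $U$, $\alpha\ge0$, and $w(x)=\exp(-\sqrt{1+|x|^2})$ is a fixed weight. The state is $y=\nabla v$, where $v$ is the viscosity solution of

$$v_t+H(t,x,\nabla v,u)=\nu\Delta v,\qquad v(0,x)=v_0(x,u),\qquad 0\le\nu\le1, \tag{2}$$

and $H(t,x,p,u)$ is convex in $p$. For $d=1$ and $H=f(p)-G(t,x,u)$, the state solves

$$y_t+f(y)_x=\nu y_{xx}+G_x, \tag{3}$$

in the entropy sense if $\nu=0$. The choice $H=|p|^2/2-G$ gives the potential solutions of the Burgers system in $\mathbb R^d$. The typical cost is $\psi w=\zeta(x)|y-y_d(x)|^2/2$, with a Lipschitz target $y_d$ and a compactly supported Lipschitz cutoff $\zeta\ge0$.

Ulbrich [21] introduced a generalized SQP-method that works with user-provided nonlinear solvers, and he recommended it for flows with shocks. Its convergence theory assumes Lipschitz continuous derivatives and does not cover this application. Indeed, $J$ has a kink when two shocks merge at time $T$, and for $\nu>0$ the Lipschitz constant of $\nabla J$ can blow up as $\nu\to0$. Lipschitz continuity of $J$ alone is of little help: for that class no algorithm can approach approximately stationary points in a number of steps independent of the dimension [14].

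We show that the upper half of the smoothness estimate survives. Under Assumption 1 below, and for regular $\psi$ that are convex in $y$, the adjoint-based derivative $g(u)$ is defined at every control and satisfies

$$J(u+s)\le J(u)+\langle g(u),s\rangle+\frac L2\|s\|^2 \tag{4}$$

with **one constant $L$ for all viscosities $\nu\in[0,1]$ and all shock configurations** (Theorem 3 and Proposition 5). Thus $J$ is semiconcave, and every kink produced by shocks is concave. For (3) with $\nu=0$, $G=0$ and $f''$ between two positive constants, the same holds for initial controls in $L^2$ added to arbitrary bounded initial data (Theorem 4).

A descent method needs no more than (4). We obtain a generalized SQP-method with the iteration bound $O(\varepsilon^{-2})$, which is the optimal worst-case order for functions with Lipschitz gradient [7]. For affine controls and separable fluxes and costs, the required solvers can be built from the Engquist–Osher or Lax–Friedrichs scheme.

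Sensitivity calculi for shocks were developed by Bressan and Marson [5] and by Ulbrich [19, 20], the latter using the reversible solutions of Bouchut and James [3]. Recent results for systems are in [4]. The differentiability theorems in these works impose structural conditions that exclude, in particular, shock interactions at the observation time. Castro, Palacios, and Zuazua [8] proposed a descent method that treats shock positions separately. Esteve-Yagüe and Zuazua [11] proved Gâteaux differentiability for tracking of the continuous potential $v$, whereas (1) tracks its discontinuous gradient. Discrete adjoints were shown to converge after additional smoothing of the shocks [12] or after a modification of the end data [17]. That semiconcavity suffices for SQP-type methods is known, see Wang and Petra [22]. To our knowledge, the semiconcavity of (1), and with it an iteration bound that is uniform in $\nu$, is new.

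Section 2 states the assumptions. Section 3 proves (4) and shows that convexity of the cost, convexity of the flux and continuity of the target cannot be dropped. The SQP-method is analyzed in section 4 and combined with shock-capturing schemes in section 5.

## 2 The state equation

### 2.1 Basic assumptions

Let $U_0\subset U$ be open, convex and bounded. A continuous function $\varphi$ on a convex subset of a Hilbert space is *$L$-semiconcave* if $\varphi-\frac L2\|\cdot\|^2$ is concave, or equivalently if

$$\varphi(a+b)+\varphi(a-b)-2\varphi(a)\le L\|b\|^2 .$$

It is *$L$-semiconvex* if $-\varphi$ is $L$-semiconcave.

We call an integrand $\psi(x,p,u)$ *regular* if it is differentiable in $(p,u)$ and if $\psi,\psi_p,\psi_u$ are bounded and Lipschitz on $\mathbb R^d\times Q\times U_0$ for every ball $Q\subset\mathbb R^d$.

**Assumption 1.**

- *$H(t,\cdot)$ is regular uniformly in $t$, and $H$ is Lipschitz in $t$ uniformly for bounded $p$. Moreover, $|H_x|\le\Lambda(1+|p|)$ with a constant $\Lambda$.*
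- *For every ball $Q$ there is $a\ge0$ such that $H(t,x,p,u)+\frac a2(|x|^2+\|u\|^2)$ is convex on $\mathbb R^d\times Q\times U_0$ for all $t$.*
- *$v_0$ is Lipschitz and semiconcave on $\mathbb R^d\times U_0$, and $u\mapsto\int v_0w\,dx$ is semiconvex.*

**Example 1.** Assumption 1 holds on every ball $U_0$ if

$$H=f(p)-G,\qquad G=\bar G+P_1u,\qquad v_0=\bar v_0+P_0u .$$

Here $f\in C^2$ is convex, $\bar v_0$ is Lipschitz and semiconcave, $\bar G\in W^{2,\infty}$, and $P_0,P_1$ are bounded linear operators into $W^{2,\infty}(\mathbb R^d)$ and $W^{2,\infty}((0,T)\times\mathbb R^d)$.

For (3) and a bounded interval $\Omega$, this includes initial controls in $H_0^2(\Omega)$ and source controls in $H_0^3((0,T)\times\Omega)$. The uncontrolled initial state must be bounded with derivative bounded from above. It may contain infinitely many shocks.

Unless stated otherwise, constants $C$ depend only on $d$, $T$, $U_0$ and the bounds on the data. They never depend on $\nu$. We will use that

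$$|\nabla w|\le w,\qquad |\Delta w|\le d\,w,\qquad w(x+z)\le3w(x)\quad\text{for }|z|\le1 .$$

### 2.2 Joint semiconcavity of the potential

Let $\mathcal S_K$ denote the set of $K$-Lipschitz and $K$-semiconcave functions on $\mathbb R^d\times U_0$. The next lemma is the classical semiconcavity estimate, see [6], with the control regarded as an additional space variable.

**Lemma 1.** *Let Assumption 1 hold. There is $K$ such that $v(t,\cdot,\cdot)\in\mathcal S_K$ for all $t\in[0,T]$ and $\nu\in[0,1]$.*

*Proof.* We use the standard existence and comparison theory for (2), see [6, 9]. The bound on $H_x$ gives a Lipschitz bound in $x$ independent of $\nu$ and $u$. Comparison and the bound on $H_u$ then give a Lipschitz bound in $u$.

For $u\pm s\in U_0$ and $z\in\mathbb R^d$, put $r^2=|z|^2+\|s\|^2$ and

$$\tilde v(t,x)=\tfrac12\big[v(t,x+z,u+s)+v(t,x-z,u-s)\big].$$

The convexity condition yields

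$$\tilde v_t+H(t,x,\nabla\tilde v,u)-\nu\Delta\tilde v\le ar^2/2 .$$

For $\nu>0$ this holds classically. For $\nu=0$ it holds almost everywhere, and hence in the viscosity sense because $H$ is convex in $p$. If $v_0$ is $K_0$-semiconcave, comparison gives $\tilde v\le v(\cdot,\cdot,u)+(K_0+at)r^2/2$. □

## 3 Semiconcavity of the reduced objective

### 3.1 The basic estimate

Lemma 1 concerns $v$, while the objective depends on $\nabla v$. The second variation of the objective therefore contains the square of the state sensitivity, and at a shock this sensitivity is a Dirac measure. The next lemma shows that this term combines with the term containing the second variation of the state into an expression with a sign.

**Lemma 2.** *Let $v\in\mathcal S_K$ and $I(u)=\int v(x,u)w\,dx$. Let $\psi$ be regular and convex in $p$ for $|p|\le K+1$. There are $\lambda,C>0$, depending only on $d$, $K$ and the bounds on $\psi$, with the following properties.*

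*(a) For every probability measure $\rho$ on the closed unit ball of $\mathbb R^d$, the function*

$$u\mapsto\int\psi(x,\nabla(\rho*v),u)\,w\,dx+\lambda I(u)$$

*is $C$-semiconcave. Here $*$ denotes convolution in $x$.*

*(b) If $\varphi_1,\varphi_2$ are $K$-Lipschitz and $K$-semiconcave on $\mathbb R^d$, then*

$$\Big|\int\big[\psi(x,\nabla\varphi_1,u)-\psi(x,\nabla\varphi_2,u)\big]w\,dx\Big|\le C\|\varphi_1-\varphi_2\|_\infty .$$

*(c) If $I$ is $K'$-semiconvex, then*

$$\int|\nabla v(x,u)-\nabla v(x,u')|\,w\,dx\le C(1+K')\|u-u'\| .$$

*Proof.* (a) We have $\rho*v\in\mathcal S_K$. Moreover, $I_\rho:=\int(\rho*v)w\,dx=\int v\,w_\rho\,dx$ with a weight $0\le w_\rho\le3w$, so that

$$3I-I_\rho\quad\text{is $C$-semiconcave.} \tag{5}$$

After multiplying $\lambda$ by three, it is therefore enough to treat $\rho=\delta_0$.

We restrict to a line $u=\bar u+\sigma e$ with $\|e\|=1$. We mollify $v$ in $(x,\sigma)$ and $\psi$ in $(x,p,\sigma)$. On compact subintervals this preserves all bounds, as well as the convexity for $|p|\le K$. The integrals converge for each $\sigma$, because uniform convergence of $K$-semiconcave functions of $x$ implies convergence of their gradients almost everywhere. Hence we may assume that $v$ and $\psi$ are smooth and that all derivatives of $v$ of positive order are bounded.

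Write

$$K\,\mathrm{Id}-D^2_{(x,\sigma)}v=\begin{pmatrix}A&b\\ b^T&c\end{pmatrix},\qquad A=K\,\mathrm{Id}-D_x^2v,\quad b=-\nabla v_\sigma,\quad c=K-v_{\sigma\sigma}.$$

This matrix is positive semidefinite. Consequently

$$A\succeq0,\qquad c\ge0,\qquad bb^T\preceq cA,\qquad 2|b|\le c+\operatorname{tr}A . \tag{6}$$

Furthermore,

$$\int w\operatorname{tr}A\,dx=dK\int w\,dx+\int\nabla w\cdot\nabla v\,dx\le C,\qquad \int wc\,dx=K\int w\,dx-I''. \tag{7}$$

For $F(\sigma)=\int\psi(x,\nabla v,\sigma)w\,dx$ we compute

$$F''=\int\big[b^T\psi_{pp}b-2\psi_{p\sigma}\cdot b+\psi_{\sigma\sigma}-\psi_p\cdot\nabla c\big]w\,dx .$$

Integrating the last term by parts and inserting $D_x^2v=K\,\mathrm{Id}-A$ gives

$$\begin{aligned}F''={}&\int\psi_{pp}:(bb^T-cA)\,w\,dx+\int(\psi_{\sigma\sigma}-2\psi_{p\sigma}\cdot b)\,w\,dx\\&+\int c\,\big[\psi_p\cdot\nabla w+(\operatorname{tr}\psi_{xp}+K\operatorname{tr}\psi_{pp})w\big]\,dx .\end{aligned} \tag{8}$$

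The first integral is nonpositive by (6) and $\psi_{pp}\succeq0$. The other two are at most $C\int(1+c+\operatorname{tr}A)w\,dx$. Now (7) yields $F''+\lambda I''\le C$.

(b) After mollification, convexity and integration by parts bound the integral from above by

$$\int\psi_p(x,\nabla\varphi_1,u)\cdot\nabla(\varphi_1-\varphi_2)\,w\,dx\le C\|\varphi_1-\varphi_2\|_\infty\int(1+|D^2\varphi_1|)w\,dx .$$

The last integral is bounded by the first estimate in (7), applied to $\varphi_1$. Exchanging $\varphi_1$ and $\varphi_2$ gives the claim.

(c) By (5), the weighted integral of the mollified function is $C(1+K')$-semiconvex. Thus (6) and (7) give $\int|\nabla v_\sigma|w\,dx\le C(1+K')$. We integrate in $\sigma$ and remove the mollification. □

### 3.2 The main result

It remains to remove the term $\lambda I$ in Lemma 2(a). This is impossible for general $v\in\mathcal S_K$. For solutions of (2), however, the time derivative of $I$ involves the integral of $H$, to which the lemma applies as well.

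**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $\psi$ is regular and convex in $p$, then $J$ is Lipschitz and semiconcave on $U_0$, with constants independent of $\nu\in[0,1]$.*

*(b) Suppose that $H$ is uniformly convex in $p$ for bounded $p$, uniformly in $(t,x,u)$. Let $\phi(t,x,p,u)$ be measurable in $t$ and regular uniformly in $t$, but not necessarily convex. Then*

$$F_\phi(u)=\int_0^T\!\!\int\phi(t,x,y(t,x),u)\,w\,dx\,dt$$

*is differentiable on $U_0$, and its gradient is Lipschitz with a constant independent of $\nu\in[0,1]$.*

*Proof.* (a) Put $I(t,u)=\int v(t,x,u)w\,dx$. Testing (2) with $w$ gives

$$\partial_tI=-\int H(t,x,\nabla v,u)w\,dx+\nu\int v\,\Delta w\,dx . \tag{9}$$

Let $\lambda$ be the constant of Lemma 2 for the integrands $H(t,\cdot)$, and let $\mu=\lambda+d$. Then $\partial_tI=\mu I-E$, where

$$E(t,u)=\Big(\int H(t,x,\nabla v,u)w\,dx+\lambda I\Big)+\int v\,(d\,w-\nu\Delta w)\,dx .$$

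The first term is $C$-semiconcave in $u$ by Lemmas 1 and 2. So is the second, since $0\le d\,w-\nu\Delta w\le2d\,w$. The representation

$$I(t,\cdot)=e^{\mu t}I(0,\cdot)-\int_0^te^{\mu(t-t')}E(t',\cdot)\,dt'$$

and the last part of Assumption 1 show that

$$I(t,\cdot)\ \text{is $C$-semiconvex for all }t\in[0,T],\ \nu\in[0,1]. \tag{10}$$

We now apply Lemma 2(a) to $\psi$ and $v(T)$, and subtract the multiple of $I(T,\cdot)$. By (10), $\Psi$ is $C$-semiconcave. It is Lipschitz by Lemmas 1 and 2(b).

(b) By (9),

$$F_H=I(0,\cdot)-I(T,\cdot)+\nu\int_0^T\Big[d\,I-\int v\,(d\,w-\Delta w)\,dx\Big]dt .$$

This function is semiconvex by (10) and Lemma 1. For large $m$, both integrands $mH\pm\phi$ are convex in $p$ for $|p|\le K+1$. The proof of (a) shows that $mF_H\pm F_\phi$ are semiconcave. Hence $F_\phi$ is both semiconcave and semiconvex, which implies that it has a Lipschitz gradient. (For this fact see [6]; the Hilbert space case follows by restriction to finite-dimensional subspaces.) □

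### 3.3 Initial controls in $L^2$

For the classical initial control problem no regularity of the data is needed. In particular, the initial state may have upward jumps and infinite variation.

**Theorem 4.** *Let $d=1$, $\nu=0$ and $H=f(p)$, where $f\in C^2$ and $0<c_0\le f''\le c_1$. Let $\Omega$ be a bounded interval, $U=L^2(\Omega)$, and $y(0)=\bar y_0+u$ with $\bar y_0\in L^\infty(\mathbb R)$ and $u$ extended by zero. If $\psi$ is regular and convex in $p$, then $J$ is Lipschitz and semiconcave on $U_0$ with respect to the $L^2$-norm.*

*Proof.* The entropy solution is $y(T)=v_x$, where $v$ is given by the Hopf–Lax formula

$$v(x,u)=\min_z\big[v_0(z,u)+\ell(x-z)\big],\qquad v_0(z,u)=\int_0^z(\bar y_0+u),\quad \ell(r)=Tf^*(r/T).$$

We have $(c_1T)^{-1}\le\ell''\le(c_0T)^{-1}$ and $|v_0(z,u)-v_0(x,u)|\le C(1+|x-z|)$. Thus all minimizers satisfy $|x-z|\le C$, and $v$ is Lipschitz in $(x,u)$. It is also a minimum of uniformly semiconcave functions, so $v\in\mathcal S_K$ for some $K$. By Lemma 2 it suffices to show that $I=\int vw\,dx$ is semiconvex.

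Let $u\pm s\in U_0$ and $S(z)=\int_0^zs$. Let $z_\pm(x)$ be the smallest minimizers for the controls $u\pm s$. Using them as competitors for $u$ gives

$$2v(x,u)-v(x,u+s)-v(x,u-s)\le S(z_-(x))-S(z_+(x)).$$

With $E_z^\pm=\{x:z_\mp(x)<z<z_\pm(x)\}$, Fubini's theorem and $w\le1$ yield

$$2I(u)-I(u+s)-I(u-s)\le\int|s(z)|\,\big(|E_z^+|+|E_z^-|\big)\,dz . \tag{11}$$

Take $x_1<x_2$ in $E_z^+$, and put $z_1=z_+(x_1)$ and $z_2=z_-(x_2)$. Then $z_2<z<z_1$. We compare $z_1$ with $z_2$ in the minimum for $(x_1,u+s)$, and $z_2$ with $z_1$ in the minimum for $(x_2,u-s)$. The sum of the two inequalities is

$$\int_{x_1}^{x_2}\!\!\int_{z_2}^{z_1}\ell''(x-z')\,dz'\,dx\le2\big(S(z_2)-S(z_1)\big).$$

Therefore $x_2-x_1\le2c_1T\,s^*(z)$, where $s^*$ is the uncentered Hardy–Littlewood maximal function of $s$. This bounds the diameter of $E_z^+$, and the same argument applies to $E_z^-$. Since $\|s^*\|_{L^2}\le C\|s\|_{L^2}$, the right-hand side of (11) is at most $C\|s\|_{L^2}^2$. □

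### 3.4 The adjoint-based derivative

For a Lipschitz and $L$-semiconcave function $J$, let $\partial J(u)$ be the set of *supergradients*, that is, of all $g$ with $J(u+s)\le J(u)+\langle g,s\rangle+o(\|s\|)$. By convex analysis this set is nonempty and equals Clarke's generalized gradient. Its graph is closed in $U_0\times U$, and each of its elements satisfies (4) whenever $u+s\in U_0$.

The state $y=y(T)$ is bounded and locally of bounded variation. Outside an $\mathcal H^{d-1}$-null set, it has either an approximate limit $y^+=y^-$ or two one-sided approximate limits $y^\pm$ [1, Theorem 3.78]. We use Vol'pert's average

$$\bar\psi_p(x)=\int_0^1\psi_p\big(x,(1-r)y^-(x)+ry^+(x),u\big)\,dr .$$

**Proposition 5.** *Under the hypotheses of Theorem 3(a) or Theorem 4, let $u\in U_0$ and $e\in U$. The derivative $W_e(x)=\frac{d}{d\sigma}v(T,x,u+\sigma e)|_{\sigma=0}$ exists for almost every $x$, and $W_e\in BV_{loc}$. The formula*

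$$\langle g(u),e\rangle=\int w\,\bar\psi_p\cdot dDW_e+\int w\,\psi_u(x,y,u)e\,dx+\alpha\langle u,e\rangle \tag{12}$$

*defines an element of $\partial J(u)$. At every local minimizer $\bar u\in U_0$, the function $J$ is Fréchet differentiable and $g(\bar u)=0$.*

*Proof.* By semiconcavity both one-sided derivatives exist for every $x$, and the right one does not exceed the left one. Their weighted integrals agree, since $I(T,\cdot)$ is semiconvex. Hence they agree almost everywhere. Directional derivatives of semiconcave functions are superadditive and $W_{-e}=-W_e$, so $e\mapsto W_e$ is linear. Lemma 2(c) and lower semicontinuity of the variation give $\int w\,d|DW_e|\le C\|e\|$.

Let $\rho_\epsilon$ be a radial mollifier, and define $J^\epsilon$ by replacing $y$ with $y^\epsilon=\rho_\epsilon*y$ in (1). By Lemma 2 the functions $J^\epsilon$ are uniformly semiconcave and converge to $J$. In the derivative of $J^\epsilon$ in direction $e$, the contribution of the state is

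$$\int\rho_\epsilon*\big(w\,\psi_p(\cdot,y^\epsilon,u)\big)\cdot dDW_e .$$

The integrand is bounded by $Cw$ and tends to $w\bar\psi_p$ wherever $y$ has an approximate limit. At a jump point with normal $n$,

$$y^\epsilon(x+\epsilon z)\to y^-+\Phi(z\cdot n)(y^+-y^-),$$

where $\Phi$ is the distribution function of $z\cdot n$ under $\rho_1$. Since $\Phi(z\cdot n)$ is uniformly distributed on $[0,1]$, the limit of the integrand is again $w\bar\psi_p$.

The measure $|DW_e|$ vanishes on $\mathcal H^{d-1}$-null sets [1, Lemma 3.76]. By dominated convergence, the derivatives of $J^\epsilon$ therefore converge to (12). Passing to the limit in the inequality (4) for $J^\epsilon$ gives $g(u)\in\partial J(u)$.

At a local minimizer, $0\le J(\bar u+s)-J(\bar u)\le\langle g(\bar u),s\rangle+\frac L2\|s\|^2$ for all small $s$. This forces $g(\bar u)=0$ and proves differentiability. □

**Remark 1.** For $d=1$, $DW_e$ is the measure-valued sensitivity of the state, and at a shock $\bar\psi_p$ is the quotient of jumps $[\psi]/[y]$. These are the end data of the adjoint equation in [19, 20]. The familiar derivative formula thus remains a supergradient at controls where $J$ has no gradient.

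### 3.5 Sharpness

**Example 2 (merging shocks).** Let $d=T=1$, $\nu=0$, $H=p^2/2$ and $p_1>p_2>p_3$. For small $u\in\mathbb R$, the solution

$$v(t,x,u)=\min_{i=1,2,3}\big[p_ix+(1-t)p_i^2/2+\delta_{i2}u\big]$$

has data satisfying Assumption 1. For $u\ge0$ the final state has a single shock at $0$. For $u<0$ it takes the value $p_2$ between $u/(p_1-p_2)$ and $-u/(p_2-p_3)$. Hence, for $\psi=\psi(p)$,

$$\Psi(u)=\Psi(0)-w(0)\Big[\frac{\psi(p_1)-\psi(p_2)}{p_1-p_2}-\frac{\psi(p_2)-\psi(p_3)}{p_2-p_3}\Big]\max\{-u,0\}+O(u^2).$$

If $\psi$ is strictly convex, this is a concave kink, so there is no lower bound corresponding to (4). If $\psi$ is not convex, suitable $p_i$ give a convex kink, and semiconcavity fails.

**Example 3 (discontinuous target).** For the same equation take $v=-|x-u|$ and $y_d=-\operatorname{sign}x$. Then $\int|y-y_d|^2w\,dx=4|\int_0^uw\,dx|$ is not semiconcave.

**Example 4 (nonconvex flux).** In the setting of Theorem 4, take instead $f=p^3$, with $T=1$ and $\Omega=(-13,-1)$. Let the initial state be $-4$ to the left of $\Omega$, $1+u$ in $\Omega$, and $0$ to the right, where $u$ is a small constant.

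Both jumps are entropy shocks, with speeds $13-2u+u^2$ and $(1+u)^2$. For $u\le0$ they have merged by time $T$ into an entropy shock from $-4$ to $0$. The convex cost $\psi=p(p+4)$ gives $\Psi=20w(0)\max\{u,0\}+O(u^2)$, which is not semiconcave.

## 4 A generalized SQP-method

### 4.1 Development of the algorithm

As in [21], we minimize a reduced quadratic model in a trust region and leave the state and the adjoint to user-provided solvers, whose accuracy is tied to the radius. Unlike [21], we test the decrease of the objective directly. The management of the radius follows [2, 13].

At the iterate $u_k$ with radius $\delta_k$, the adjoint solver has to return $g_k$ with

$$J(u_k+s)\le J(u_k)+\langle g_k,s\rangle+\kappa\delta_k^2\qquad\text{for all }\|s\|\le\delta_k . \tag{13}$$

The constant $\kappa$ need not be known. By section 3, the derivative (12) computed with error $O(\delta_k)$ satisfies (13), with $\kappa$ independent of $\nu$.

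Let $B_k$ be a self-adjoint approximation of the reduced Hessian with $\|B_k\|\le M_B$. If $\|g_k\|\ge\delta_k$, we compute a step $s_k$ with $\|s_k\|\le\delta_k$ and

$$\Delta q_k:=-\langle g_k,s_k\rangle-\tfrac12\langle s_k,B_ks_k\rangle\ge\kappa_q\|g_k\|\delta_k . \tag{14}$$

The Cauchy point achieves this with $\kappa_q=1/(2+2M_B)$. The state solver then has to return a number $\Delta J_k$ with

$$\big|\Delta J_k-\big(J(u_k)-J(u_k+s_k)\big)\big|\le\Delta q_k/4 . \tag{15}$$

**Algorithm 4.1. Generalized SQP-method for flows with shocks**

Choose $u_0$, $0<\delta_0\le\delta_{max}$ and $\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $g_k$ satisfying (13). If $\|g_k\|<\delta_k$, go to 4.
2. Compute $s_k$ and $\Delta J_k$ satisfying (14) and (15).
3. If $\Delta J_k\ge\Delta q_k/2$, set $u_{k+1}=u_k+s_k$ and $\delta_{k+1}=\min\{\delta_k/\gamma,\delta_{max}\}$, and begin the next iteration (successful iteration).
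4. Set $u_{k+1}=u_k$ and $\delta_{k+1}=\gamma\delta_k$ (unsuccessful iteration).

### 4.2 Convergence result

**Assumption 2.**

- *The hypotheses of Theorem 3(a) or Theorem 4 hold.*
- *$u_0\in U_0$, and $U_0$ contains the closed ball of radius $\delta_{max}$ around every $u\in U_0$ with $J(u)\le J(u_0)$.*

In the settings of Example 1 and Theorem 4, with $\alpha>0$ and $\psi=\psi(x,p)\ge0$, the second condition holds for a sufficiently large ball $U_0$ that does not depend on $\nu$.

We measure stationarity by

$$\chi(u)=\inf\big\{\|\tilde u-u\|+\|g\|:\ \tilde u\in U_0,\ g\in\partial J(\tilde u)\big\}.$$

This function is $1$-Lipschitz, and on $U_0$ it vanishes exactly where $0\in\partial J(u)$.

**Theorem 6.** *Let Assumption 2 hold. For every $\varepsilon\in(0,1]$, Algorithm 4.1 reaches an iteration $k\le C\varepsilon^{-2}$ with*

$$\|g_k\|+\delta_k\le\varepsilon\qquad\text{and}\qquad\chi(u_k)\le C\varepsilon .$$

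*Moreover, $\lim_{k\to\infty}\chi(u_k)=0$, and every accumulation point $\bar u$ satisfies $0\in\partial J(\bar u)$. The constant $C$ depends only on the semiconcavity constant $L$, on $J(u_0)-\inf_{U_0}J$, and on $\kappa,\kappa_q,M_B,\gamma,\delta_0$. In particular, it can be chosen independently of $\nu$.*

The proof uses the following consequence of (13).

**Lemma 7.** *Let $L'=L+2\kappa+1$. If (13) holds, then $\chi(u_k)\le\|g_k\|+(1+L')\delta_k$.*

*Proof.* The function $s\mapsto J(u_k+s)-\langle g_k,s\rangle-\frac{L'}2\|s\|^2$ is continuous and concave, so it has a maximizer $\bar s$ on $\|s\|\le\delta_k$. By (13) its values on the boundary are smaller than its value at $0$. Hence $\bar s$ is an interior point, and $g_k+L'\bar s\in\partial J(u_k+\bar s)$. □

*Proof (of Theorem 6).* Let $\mathcal K$ be the set of successful iterations. For $k\in\mathcal K$, (14) and (15) give

$$J(u_k)-J(u_{k+1})\ge\Delta q_k/4\ge\kappa_q\|g_k\|\delta_k/4 .$$

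Thus all iterates and trial points lie in $U_0$, and

$$\sum_{k\in\mathcal K}\delta_k^2\le\sum_{k\in\mathcal K}\|g_k\|\delta_k\le D:=\frac4{\kappa_q}\Big(J(u_0)-\inf_{U_0}J\Big). \tag{16}$$

Between successful iterations the radius decreases geometrically. Therefore

$$\sum_{k\ge0}\delta_k^2\le\frac{\delta_0^2+\gamma^{-2}D}{1-\gamma^2}. \tag{17}$$

Whenever step 2 is carried out, (13) and (15) imply

$$\Delta J_k\ge\tfrac34\Delta q_k-(\kappa+M_B/2)\delta_k^2 .$$

Together with (14), this shows that every unsuccessful iteration satisfies

$$\|g_k\|\le C_1\delta_k,\qquad C_1=\max\{1,(4\kappa+2M_B)/\kappa_q\}.$$

Suppose that $\|g_k\|+\delta_k>\varepsilon$ for all $k<n$. In these iterations the radius is reduced only if $\delta_k>\varepsilon/(1+C_1)$. Hence $\delta_k\ge\min\{\delta_0,\gamma\varepsilon/(1+C_1)\}$ for $k<n$, and (17) yields $n\le C\varepsilon^{-2}$. Lemma 7 completes the proof of the first assertion.

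Since all $\delta_k$ are positive, letting $\varepsilon\to0$ also gives $\liminf\chi(u_k)=0$. For $k\in\mathcal K$ we have $\delta_k\le\|g_k\|$, and Lemma 7 shows that

$$|\chi(u_{k+1})^2-\chi(u_k)^2|\le(2\chi(u_k)+\delta_k)\delta_k\le C\|g_k\|\delta_k .$$

For $k\notin\mathcal K$ the left-hand side vanishes. By (16) the sequence $\chi(u_k)^2$ converges, and its limit must be zero. Accumulation points lie in $U_0$ by Assumption 2, and they are stationary because $\chi$ is continuous. □

**Remark 2.** At a concave kink, $0\in\partial J(u)$ does not exclude descent directions. However, the points of Fréchet differentiability of a semiconcave function on a Hilbert space are dense. If $g_k=\nabla J(\tilde u_k)$ at such a point with $\|\tilde u_k-u_k\|\le\delta_k^2$, then (13) follows from (4) and the Lipschitz continuity of $J$. With this choice, Theorem 6 produces a point whose actual gradient has norm at most $\varepsilon$.

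## 5 Application with shock-capturing solvers

We now construct solvers that satisfy (13) and (15). Let $\nu=0$, and consider Example 1 with

$$f(p)=\sum_{i=1}^df_i(p_i),\qquad\psi=\sum_{i=1}^d\psi_i(x,p_i,u),$$

where each $\psi_i$ is regular and convex in $p_i$. This separability is automatic for $d=1$. It also holds for the Burgers system with quadratic tracking.

### 5.1 The scheme

Let $R=\operatorname{Lip}_xv_0+T\operatorname{Lip}_xG$, with both constants taken uniformly over $U_0$. We split $f_i=f_i^++f_i^-$ into convex functions with locally Lipschitz derivatives, such that $f_i^+$ is nondecreasing and $f_i^-$ is nonincreasing on $[-R,R]$. The Engquist–Osher and Lax–Friedrichs splittings are of this kind.

Let $h\le1$ be the mesh size, $\tau=T/N$ the time step, and $D_i^\pm$ the one-sided difference quotients. The ratio $\tau/h$ is fixed, with

$$\frac\tau h\sum_i\Big(\max_{[-R,R]}|(f_i^+)'|+\max_{[-R,R]}|(f_i^-)'|\Big)\le1 .$$

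Starting from $v^0=v_0$, define for all $x\in\mathbb R^d$

$$v^{n+1}=S_hv^n+\tau G(n\tau,\cdot,u),\qquad S_h\varphi=\varphi-\tau\sum_i\big[f_i^+(D_i^-\varphi)+f_i^-(D_i^+\varphi)\big]. \tag{18}$$

This recursion decouples into computations on the grids $\theta+h\mathbb Z^d$, $\theta\in[0,h)^d$. For $d=1$, the values $D^+v^n$ obey the usual conservative scheme for (3). The discrete objective on one grid and its mean over all grids are

$$J_{h,\theta}(u)=h^d\!\!\sum_{x\in\theta+h\mathbb Z^d}\!\!w(x)\sum_i\psi_i(x,D_i^+v^N,u)+\frac\alpha2\|u\|^2,\qquad J_h=h^{-d}\int_{[0,h)^d}J_{h,\theta}\,d\theta .$$

Each $J_{h,\theta}$ is differentiable, and its gradient is the one delivered by the discrete adjoint of (18). Only finitely many grid points are involved if $\psi$ has compact support in $x$.

On a single grid this gradient need not converge at shocks [12]. The mean over the shifts, however, inherits the structure of the continuous problem.

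**Theorem 8.** *In the setting of this section there are constants $L,M,C$, independent of $h$ and $\theta$, such that $J_h$ is $L$-semiconcave, $J_{h,\theta}$ is $M$-Lipschitz, and $|J_{h,\theta}-J|\le C\sqrt h$ on $U_0$.*

*Proof.* On functions with $|D_i^+\varphi|\le R$, the operator $S_h$ is monotone and concave. It also commutes with translations and with the addition of constants. By induction, $v^n$ is $R$-Lipschitz in $x$ and uniformly Lipschitz in $u$.

These properties also preserve semiconcavity, cf. [15]. Indeed, if $v^n$ is $K_n$-semiconcave, then in the notation of Lemma 1

$$\tfrac12\big[S_hv^n(x+z,u+s)+S_hv^n(x-z,u-s)\big]\le S_h\tilde v^n(x)\le S_hv^n(x,u)+K_nr^2/2 .$$

Hence we can take $K_{n+1}=K_n+C\tau$, and $v^n\in\mathcal S_K$ with $K$ independent of $n$ and $h$.

We have $D_i^\pm v^n=\partial_i(\rho_i^\pm*v^n)$, where $\rho_i^\pm$ is the uniform distribution on a segment of length $h$. Lemma 2(a) therefore applies to each flux term in (18). For $I^n=\int v^nw\,dx$ and a suitable constant $\mu$ we obtain

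$$I^{n+1}=(1+\mu\tau)I^n-\tau E^n$$

with $C$-semiconcave functions $E^n$. Thus $I^N$ is $C$-semiconvex. Since

$$J_h=\sum_i\int\psi_i\big(x,\partial_i(\rho_i^+*v^N),u\big)w\,dx+\frac\alpha2\|u\|^2,$$

another application of Lemma 2(a) proves the first assertion.

The proof of Lemma 2(b) carries over to a single grid by summation by parts. Indeed, a $K$-Lipschitz and $K$-semiconcave $\varphi$ satisfies $|D_i^-D_i^+\varphi|\le2K-D_i^-D_i^+\varphi$, and hence

$$h^d\sum w\,|D_i^-D_i^+\varphi|\le h^d\sum\big(2Kw+D_i^+w\,D_i^+\varphi\big)\le C .$$

Since $v^N$ is Lipschitz in $(x,u)$, it follows that $J_{h,\theta}(u)$ is Lipschitz in $(\theta,u)$ uniformly in $h$. In particular, $|J_{h,\theta}-J_h|\le Ch$.

Finally, a monotone consistent scheme with Lipschitz data and fixed ratio $\tau/h$ satisfies $\|v^N-v(T)\|_\infty\le C\sqrt h$ [10, 18]. The boundedness of $v_0$ assumed there can be arranged by subtracting a constant and truncating, because both domains of dependence are uniformly bounded. Lemma 2(b) now gives $|J_h-J|\le C\sqrt h$. □

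### 5.2 Implementation of the generalized SQP-method

In iteration $k$ we choose a mesh size $h_k$ and draw $n_k$ independent, uniformly distributed shifts. We let $g_k$ be the mean of the corresponding gradients $\nabla J_{h_k,\theta}(u_k)$, which can be computed in parallel. We set $\Delta J_k=J_{h_k,0}(u_k)-J_{h_k,0}(u_k+s_k)$.

**Corollary 9.** *In the setting of this section let Assumption 2 hold. There is $c>0$ such that the following is true for every $\omega\in(0,1/2]$. If*

$$h_k\le\min\{1,c\,\delta_k^4\},\qquad n_k\ge\delta_k^{-2}\log\frac{k+2}{\omega},$$

*then, with probability at least $1-\omega$, all conclusions of Theorem 6 hold for the continuous inviscid problem (1).*

*Proof.* We have $\Delta q_k\ge\kappa_q\delta_k^2$, so Theorem 8 implies (15) if $c$ is small enough.

The mean of $n$ independent centered Hilbert space valued random variables of norm at most $2M$ exceeds $r$ in norm with probability at most $2\exp(-nr^2/(8M^2))$ [16]. Conditionally on the earlier iterations, the estimate

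$$\|g_k-\nabla J_{h_k}(u_k)\|\le4M\delta_k$$

therefore fails with probability at most $2\omega^2/(k+2)^2$. These probabilities sum to less than $\omega$. Whenever the estimate holds, Theorem 8 gives for $\|s\|\le\delta_k$

$$J(u_k+s)\le J(u_k)+\langle g_k,s\rangle+(4M+L/2)\delta_k^2+2C\sqrt{h_k},$$

which is (13). □

## 6 Conclusions

For convex fluxes and regular convex costs, under the hypotheses of Theorem 3 or Theorem 4, shocks destroy only the lower bound on the second variation of the reduced objective. The upper bound follows from the sign in (8). It gives a generalized SQP-method the same worst-case order of iterations as for smooth problems, without any knowledge of the number, position or interaction of the shocks.

Examples 2–4 show that semiconcavity can fail for nonconvex costs, discontinuous targets and nonconvex fluxes. The proof relies on the potential $v$, so it does not cover general state-dependent sources, multidimensional scalar conservation laws, or the Euler equations. The mesh sizes in Corollary 9 come from worst-case estimates, and it would be useful to replace them by a posteriori error control.
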